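\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\RP}{ReLUP}
\allowdisplaybreaks

\title{Random ReLU Neural Networks as L\'evy-Driven Processes:\\ Sharp Existence Conditions, All Wide Limits, and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

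\begin{document}
\maketitle

\begin{abstract}
We study shallow ReLU networks whose activation thresholds form a Poisson process of rate $\lambda$. Parhi et al.\ (2025) showed that such a network is a tempered generalized process if its weights have a finite mean, and that symmetric $\alpha$-stable weights with $\alpha>1$ give a stable wide limit. We replace these sufficient conditions by necessary and sufficient ones, and we determine the speed of convergence. The process exists for every L\'evy driving noise. It is tempered exactly when the large weights have a moment of some positive order; otherwise its differential equation has no tempered solution. These L\'evy-driven processes are all the possible wide limits, and convergence at one nonzero input already forces convergence in local uniform and Sobolev norms. Finally, for every $\alpha\in(0,2)$, dimension $d$, and order $\sigma\in[0,3/2)$, the distance in $H^\sigma$ between the laws of the stable network and of its limit has exact order $\lambda^{-\min\{1,\rho\}}$, where $\rho=\frac1\alpha-\frac12+\frac{3-2\sigma}{2d}$, with an additional factor $\sqrt{\log\lambda}$ when $\rho=1$. When $\rho<1$, no other law of the weights gives a faster rate.
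\end{abstract}

\section{Introduction}

A shallow ReLU network is a weighted sum of neurons
\[
r_z(x)=\ReLU(u^\top x-t)=\max\{0,u^\top x-t\},\qquad x\in\R^d,\quad z=(u,t)\in\Sph\times\R .
\]
With random parameters, it becomes a stochastic process that can serve as a Bayesian prior. Weights of finite variance lead to Gaussian wide limits, while heavy-tailed weights allow individual neurons to remain visible in the limit (Neal, 1996).

Parhi, Bohra, El Biari, Pourya, and Unser (2025) introduced a model whose law can be computed before any limit is taken. In the parametrization of Section~\ref{sec:radon}, it is
\begin{equation}\label{eq:network}
s(x)=\sum_k v_k\,r_{z_k}(x),
\end{equation}
where $(z_k)$ is a Poisson process on $Z=\Sph\times(0,\infty)$ with intensity $\lambda\mu$, $\mu(\mathrm dz)=2\dd u\dd t$, and the weights $v_k$ are i.i.d.\ with law $\PP_V$, independently of $(z_k)$. We write $s\sim\RP(\lambda;\PP_V)$. On a ball centered at the origin, \eqref{eq:network} is a finite network whose expected width is proportional to $\lambda$.

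Their main theorem assumes $\E|V|<\infty$. It states that $s$ is a random tempered generalized function, gives its characteristic functional, and identifies $s$ as the only continuous piecewise linear (CPwL) solution of a stochastic differential equation (SDE). They deduce that symmetric $\alpha$-stable (S$\alpha$S) weights with $1<\alpha\le2$ and scale $\lambda^{-1/\alpha}$ give convergence in $\Sch'(\R^d)$ as $\lambda\to\infty$. This leaves open which weight laws are really allowed, which limits can occur, and how far a network of finite width is from its limit.

\subsection{Contributions}
We answer the first two questions in general, and the third for the non-Gaussian S$\alpha$S limits.

\paragraph{Sharp Existence Conditions} In Section~\ref{sec:exist}, we construct the process for an arbitrary L\'evy noise. For the network \eqref{eq:network}, we show that temperedness is equivalent to $\E|V|^p<\infty$ for some $p>0$. If this fails, no choice of boundary conditions produces a tempered solution of the SDE.

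\paragraph{Properties of the Processes} In Section~\ref{sec:prop}, we show that the sample paths have every local Sobolev order below $3/2$, and that the law at one nonzero input determines the law of the whole process.

\paragraph{Asymptotic Results} In Section~\ref{sec:asym}, we characterize the convergent sequences of networks and their limits, with no symmetry or moment assumption. We then prove matching upper and lower bounds on the rate of convergence for S$\alpha$S weights. These hold in the bounded Lipschitz distance for $0<\alpha<2$ and in the Wasserstein distance for $1<\alpha<2$. This is the most technical result of the paper.

\subsection{Related Work}
A L\'evy white noise on $\R^d$ is tempered if and only if its large jumps have a moment of positive order. Sufficiency is due to Fageot et al.\ (2014) and necessity to Dalang and Humeau (2017); Fageot (2022) gave a proof through characteristic functionals. We obtain the same condition. Its necessity needs a separate argument here, since the network sees the noise only after an average over directions. Fields generated by jumps across Poisson hyperplanes, instead of kinks, were studied by Mori (1992) and by Durand and Jaffard (2012). The approximation of L\'evy-driven processes by Poisson-driven ones follows Fageot et al.\ (2020).

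For networks of deterministic width, stable limits of the finite-dimensional marginals were obtained by Der and Lee (2005), Jung et al.\ (2023), and Favaro et al.\ (2023, 2024). Favaro et al.\ (2023) also give rates at finitely many inputs. Lee et al.\ (2023) describe the limits for Gaussian scale mixtures in terms of L\'evy measures. Soto (2024) proves functional convergence of stable networks in fractional Sobolev spaces, without a rate and for activations of sublinear growth, which excludes the ReLU.

Rates in function space have mostly been studied for Gaussian limits (Eldan et al., 2021; Klukowski, 2022; Cammarota et al., 2023; Balasubramanian et al., 2024; Favaro et al., 2025; Wiederhold et al., 2026). Balasubramanian et al.\ discuss stable limits as a direction for further work. Coutin et al.\ (2024) bound the rate in the stable invariance principle for random walks. We know of no earlier result that gives the exact dimension-dependent rate for a non-Gaussian limit of ReLU networks.

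Our rate proof draws on several existing ideas: interpolation of infinitely divisible laws (cf.\ Houdr\'e et al., 1998), Hermite expansions in Wasserstein bounds (Bonis, 2020), leverage scores of random features (Bach, 2017), and the approximation of a neuron by its neighbors (Siegel and Xu, 2024). The test functions in the lower bound are localized versions of the ridgelets of Cand\`es (1999).

\section{L\'evy Noise and Generalized Stochastic Processes}\label{sec:levy}

We write $\cD$ and $\Sch$ for the compactly supported and the Schwartz test functions on $\R^d$. A random element $s$ of $\cD'$ or $\Sch'$ is determined in law by its characteristic functional $\widehat\PP_s(\varphi)=\E\,\e^{\im\langle s,\varphi\rangle}$. The open ball of radius $R$ about the origin is $B_R$, and $H^\sigma(B_R)$ is the Hilbert space of restrictions of $H^\sigma(\R^d)$, with the quotient norm. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided comparison up to such constants.

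A \emph{L\'evy exponent} is a function
\[
\Psi(\theta)=\im b\theta-\tfrac12\varsigma^2\theta^2+\int\big(\e^{\im\theta v}-1-\im\theta v\mathbf 1_{|v|\le1}\big)\,\nu(\mathrm dv),
\]
where $\nu$ is a measure on $\R\setminus\{0\}$ and $[\Psi]:=|b|+\varsigma^2+\int\min\{1,v^2\}\,\nu(\mathrm dv)<\infty$. The functions $\e^\Psi$ are the characteristic functions of the infinitely divisible laws. The associated \emph{L\'evy noise} $W$ on $Z$ is the independently scattered random measure with
\begin{equation}\label{eq:noise}
\E\exp\Big(\im\int g\dd W\Big)=\exp\int_Z\Psi(g)\dd\mu
\end{equation}
for bounded measurable $g$ with bounded support (Rajput and Rosi\'nski, 1989). We realize it as an independent sum $W=W_0+W_1$. The part $W_0$ has triplet $(b,\varsigma^2,\nu|_{[-1,1]})$, and $W_1=\sum_kv_k\delta_{z_k}$, where $(z_k,v_k)$ is a Poisson process with intensity $\mu\otimes\nu|_{\{|v|>1\}}$. The network \eqref{eq:network} corresponds to $\Psi=\lambda(\widehat\PP_V-1)$, for which $\nu=\lambda\PP_V$ away from $0$.

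We use the following classical results.

\begin{proposition}\label{prop:classical}\leavevmode
\begin{enumerate}
\item (Sato, 1999, Sections 7 and 8.) Weak limits of infinitely divisible laws are infinitely divisible, and the exponents then converge locally uniformly. A sequence of such laws is tight if and only if
\begin{equation}\label{eq:tight}
\sup_n[\Psi_n]<\infty\quad\text{and}\quad\lim_{M\to\infty}\sup_n\nu_n(|v|>M)=0.
\end{equation}
\item (Bierm\'e et al., 2018, Theorem 2.3.) If the characteristic functionals of random elements of $\Sch'$ converge pointwise to a functional that is continuous at $0$, then these elements converge in law to a random element of $\Sch'$ with that functional.
\item (Mecke formula; Last and Penrose, 2017, Theorem 4.1.) If $\eta$ is a Poisson process with $\sigma$-finite intensity $\mathfrak m$, then $\E\sum_{w\in\eta}F(w,\eta)=\int\E F(w,\eta+\delta_w)\,\mathfrak m(\mathrm dw)$ whenever $F\ge0$ or the right-hand side is finite for $|F|$.
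\item (Zolotarev, 1986, Chapter 2.) For $0<\beta<1$, the positive random variable $S$ with $\E\,\e^{-xS}=\e^{-x^\beta}$ has a bounded density, which is asymptotic to $ca^{-1-\beta}$ as $a\to\infty$.
\end{enumerate}
\end{proposition}

\section{ReLU Neurons and the Radon Transform}\label{sec:radon}

The Radon transform $\Rad\varphi(u,t)$ is the integral of $\varphi$ over the hyperplane $\{u^\top x=t\}$. It is invariant under $(u,t)\mapsto(-u,-t)$ and satisfies $\Rad\Delta=\partial_t^2\Rad$. For $d=1$, the measure $\mathrm du$ is the counting measure on $\{\pm1\}$. Define
\[
\Q\varphi(u,t)=\int r_{(u,t)}(x)\varphi(x)\dd x=\int_t^\infty(t'-t)\,\Rad\varphi(u,t')\dd t'.
\]
Two integrations by parts give the first of the relations
\begin{equation}\label{eq:Q}
\Q\Delta\varphi=\Rad\varphi,\qquad |\Q\varphi(u,t)|\le(1+t)^{-N}\int(1+|x|)^{N+1}|\varphi(x)|\dd x\quad(t>0,\ N\ge0),
\end{equation}
and the second follows from $0\le r_{(u,t)}(x)\le|x|\mathbf 1_{|x|>t}$.

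Parhi et al.\ (2025) place the Poisson points on $\Sph\times\R$ and add an affine correction to every neuron. Their corrected neuron equals $r_{(u,t)}$ for $t>0$ and $r_{(-u,-t)}$ for $t<0$. Folding the cylinder therefore turns their model into \eqref{eq:network}, and their operator $\mathrm T_{\ReLU}^{\dagger*}$ into $\Q$. Their SDE is $\mathrm T_{\ReLU}s=W$, where $\mathrm T_{\ReLU}$ is the operator of Ongie et al.\ (2020), whose adjoint sends $\Rad\varphi$ to $\Delta\varphi$. Its weak form is
\begin{equation}\label{eq:SDE}
\langle s,\Delta\varphi\rangle=\int_Z\Rad\varphi\dd W\quad\text{a.s., for every }\varphi\in\cD .
\end{equation}
For tempered $s$, nothing is lost by testing on the dense subspace $\cD$ of $\Sch$. In this form, the equation also makes sense when $s$ is not tempered.

\section{L\'evy-Driven ReLU Networks as Stochastic Processes}\label{sec:exist}

For a L\'evy noise $W$ with exponent $\Psi$, set
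\[
s_\Psi(x)=\int_Zr_z(x)\,W(\mathrm dz),\qquad x\in\R^d .
\]
The integrand is bounded and vanishes for $t\ge|x|$, so this requires no moments. Moments matter only for the growth at infinity.

\begin{definition}
The exponent $\Psi$ has a \emph{positive moment} if $\int_{|v|>1}|v|^p\,\nu(\mathrm dv)<\infty$ for some $p>0$. For $\RP(\lambda;\PP_V)$, this means that $\E|V|^p<\infty$ for some $p>0$.
\end{definition}

\begin{theorem}\label{thm:exist}
Let $\Psi$ be any L\'evy exponent.
\begin{enumerate}
\item The process $s_\Psi$ has a continuous version, which solves \eqref{eq:SDE} and satisfies
\begin{equation}\label{eq:cf}
\widehat\PP_{s_\Psi}(\varphi)=\exp\int_Z\Psi(\Q\varphi)\dd\mu,\qquad\varphi\in\cD.
\end{equation}
Any other solution in $\cD'$ differs from it by a harmonic function. For every $\PP_V$, the network \eqref{eq:network} is the only CPwL solution of its SDE with $s(0)=0$ and $\nabla s(0)=0$.
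\item If $\Psi$ has a positive moment, then $s_\Psi$ has polynomial growth almost surely. It is a random element of $\Sch'$, and \eqref{eq:cf} holds for all $\varphi\in\Sch$.
\item If $\Psi$ has no positive moment, then almost surely neither $s_\Psi$ nor $\Delta s_\Psi$ is tempered. Hence \eqref{eq:SDE} has no tempered solution, even if equality is only required in law.
\end{enumerate}
\end{theorem}

Thus Cauchy weights and all other stable weights give tempered networks, whereas weights with tails of order $1/\log v$ do not. The main point in the third statement is that large neurons cannot cancel one another. The proof is given in Appendix~\ref{app:exist}. From now on, $s_\Psi$ denotes the continuous version.

\section{Properties of L\'evy-Driven ReLU Networks}\label{sec:prop}

Let $\mathcal E$ be the Fr\'echet space of continuous functions on $\R^d$ that belong to $H^\sigma(B_R)$ for all $R$ and all $\sigma<3/2$. Its topology is generated by these Sobolev norms and by the supremum norms on balls. The order $3/2$ cannot be included, because a neuron is not in $H^{3/2}$ near its threshold.

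\begin{theorem}\label{thm:prop}
Let $\Psi$ be any L\'evy exponent.
\begin{enumerate}
\item Almost surely, $s_\Psi\in\mathcal E$.
\item The process $s_\Psi$ is isotropic. If $\Psi(\theta)=-|\theta|^\alpha$, it is self-similar in law with exponent $1+1/\alpha$.
\item For every fixed $x_0\ne0$, the law of the real random variable $s_\Psi(x_0)$ determines $\Psi$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:prop}.

\section{Asymptotic Results}\label{sec:asym}

We first determine all limits of the model.

\begin{theorem}\label{thm:limits}
Let $s_n\sim\RP(\lambda_n;\PP_{V_n})$, with arbitrary rates and weight laws, and put $\Psi_n=\lambda_n(\widehat\PP_{V_n}-1)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $x_0\neq0$, the variables $s_n(x_0)$ converge in law.
\item[(b)] The functions $\Psi_n$ converge pointwise to a L\'evy exponent $\Psi$.
\item[(c)] The processes $s_n$ converge in law in $\mathcal E$.
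\end{enumerate}
The limit is then $s_\Psi$, and every L\'evy exponent occurs in this way with $\lambda_n=n$. If these conditions hold and each $s_n$ is tempered, then $s_n$ also converges in law in $\Sch'$ if and only if
\begin{equation}\label{eq:unif}
\sup_n\lambda_n\E\big[|V_n|^p\mathbf 1_{|V_n|>1}\big]<\infty\quad\text{for some }p>0 .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:limits}. As a special case, let $s_\lambda$ be the network of rate $\lambda$ with S$\alpha$S weights of scale $\lambda^{-1/\alpha}$, and let $s_\infty$ be its limit. Their exponents are
\begin{equation}\label{eq:stable}
\Psi_\lambda(\theta)=\lambda\big(\e^{-|\theta|^\alpha/\lambda}-1\big),\qquad\Psi_\infty(\theta)=-|\theta|^\alpha .
\end{equation}
Theorem~\ref{thm:limits} extends the limit theorem of Parhi et al.\ (2025) to all $\alpha\in(0,2]$ and to the topology of $\mathcal E$. Their additional scale parameter only multiplies both processes by a constant.

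We now quantify this convergence in $H=H^\sigma(B_1)$. For random elements $X,Y$ of $H$, let
\[
\mathcal W_1(X,Y)=\sup_{\mathrm{Lip}(f)\le1}|\E f(X)-\E f(Y)|,
\]
and define $\dBL(X,Y)$ by adding the constraint $|f|\le1$. When the first moments are finite, $\mathcal W_1$ is the least value of $\E\|X-Y\|_H$ over all couplings. Put
\[
\gamma=\frac{3-2\sigma}{2d},\qquad\rho=\frac1\alpha-\frac12+\gamma,\qquad
\delta(\lambda)=\begin{cases}\lambda^{-\rho},&\rho<1,\\ \lambda^{-1}\sqrt{\log\lambda},&\rho=1,\\ \lambda^{-1},&\rho>1.\end{cases}
\]

\begin{theorem}\label{thm:rate}
Let $d\ge1$, $0<\alpha<2$, and $0\le\sigma<3/2$. There are $c,C>0$, depending only on $d,\alpha,\sigma$, such that the following hold for all $\lambda\ge2$.
\begin{enumerate}
\item We have $c\,\delta(\lambda)\le\dBL(s_\lambda,s_\infty)\le C\,\delta(\lambda)$.
\item If $\alpha>1$, then also $c\,\delta(\lambda)\le\mathcal W_1(s_\lambda,s_\infty)\le C\,\delta(\lambda)$.
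\item For every law $\PP_V$ and $s\sim\RP(\lambda;\PP_V)$, we have $\dBL(s,s_\infty)\ge c\,\lambda^{-\rho}$.
\end{enumerate}
\end{theorem}

By the third statement, stable weights are rate-optimal among all weight laws whenever $\rho<1$. This includes all cases with $d\ge3$ and $\alpha>1$. For the simulations of Parhi et al.\ (2025), where $d=2$ and $\alpha=1.25$, the exact order is $\lambda^{-1}$ in $L^2$ and $\lambda^{-11/20}$ in $H^1$. For Cauchy weights in dimension three, it is $\lambda^{-1}\sqrt{\log\lambda}$ in $L^2$.

For the upper bound, we join the two laws by a path of conditionally Gaussian networks. The speed along this path is controlled by the cubed leverage scores of the neurons, and these are small because a neuron can be imitated by nearby neurons of larger variance. For the lower bound, we average characteristic functions over ridgelets of all thicknesses between $\lambda^{-1/d}$ and $1$. The proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}.

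\section{Conclusion}

We have found the exact condition under which a Poisson ReLU network is tempered, and we have identified its wide limits with the L\'evy-driven ReLU processes. For the non-Gaussian S$\alpha$S limits, we have determined the order of convergence in every dimension and every Sobolev order $0\le\sigma<3/2$. Our rate theorem does not cover the Gaussian endpoint $\alpha=2$, and its proof uses both the Hilbert structure of the norm and the Poisson law of the width. Exact stable rates in the supremum norm, for deterministic widths, and for deeper networks are natural next questions.

\appendix

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

Write $s_\Psi=s^{(0)}+s^{(1)}$ according to $W=W_0+W_1$. The sum $s^{(1)}=\sum_kv_kr_{z_k}$ is locally finite, and
\begin{equation}\label{eq:large}
\sup_{B_R}|s^{(1)}|\le R\sum_{t_k<R}|v_k| .
\end{equation}

\begin{proof}[Proof of statement 1]
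Let $R\ge1$ and let $g$ be bounded and supported in $\{t\le R\}$. By \eqref{eq:noise}, the $j$th cumulant of $\int g\dd W_0$ has modulus at most $C[\Psi]R\|g\|_\infty^j$. Neurons are $1$-Lipschitz. Hence, for every even integer $q$,
\begin{equation}\label{eq:kolm}
\E|s^{(0)}(x)-s^{(0)}(x')|^q\le C(R|x-x'|)^q,\qquad x,x'\in B_R,
\end{equation}
where $C$ depends only on $q$, $d$, and an upper bound for $[\Psi]$. Take $q>d$ and apply Kolmogorov's continuity theorem to $R^{-2}s^{(0)}(R\,\cdot)$ on $B_1$. Since $s^{(0)}(0)=0$, we get a continuous version with $\E\sup_{B_R}|s^{(0)}|^q\le CR^{2q}$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:growth0}
\sup_{B_R}|s^{(0)}|=O(R^3)\quad\text{a.s.}
\end{equation}

For $\varphi\in\cD$, the Riemann sums that define $\Q\varphi(z)$ converge uniformly in $z$ and have a common bounded support. Thus $\langle s_\Psi,\varphi\rangle=\int\Q\varphi\dd W$ almost surely. This gives \eqref{eq:cf} and, by \eqref{eq:Q}, also \eqref{eq:SDE}.

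Since $\cD$ is separable, the difference of two solutions almost surely has zero Laplacian. It is a harmonic function by Weyl's lemma. A harmonic CPwL function is analytic and affine on an open set, so it is affine. The network \eqref{eq:network} vanishes near the origin, and the boundary conditions therefore force the difference to be zero.
\end{proof}

\begin{proof}[Proof of statement 2]
We may assume $p\le1$. The variable $Y=\sum_k|v_k|^p(1+t_k)^{-2}$ has finite mean, and $\sum_{t_k<R}|v_k|\le(Y(1+R)^2)^{1/p}$. Together with \eqref{eq:large} and \eqref{eq:growth0}, this proves polynomial growth. Moreover,
\begin{equation}\label{eq:psibound}
|\Psi(\theta)|\le C\Big([\Psi]+\int_{|v|>1}|v|^p\,\nu(\mathrm dv)\Big)\big(|\theta|^p+\theta^2\big).
\end{equation}
By \eqref{eq:Q} and dominated convergence, both sides of \eqref{eq:cf} are continuous on $\Sch$. They agree on the dense subspace $\cD$.
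\end{proof}

\begin{proof}[Proof of statement 3]
Fix a radial $\chi\in\cD$ with $\chi\ge0$ and $\chi(0)>0$, and define the extended seminorms
\[
\|f\|_N=\sup_{y\in\R^d}(1+|y|)^{-N}|\langle\Delta f,\chi(\cdot-y)\rangle| .
\]
If $\Delta f$ is tempered, then $\|f\|_N<\infty$ for some integer $N\ge1$. It suffices to prove that $\|s_\Psi\|_N=\infty$ almost surely for each $N$. This also settles solutions in law, because $\|f\|_N$ is a measurable function of $\Delta f$.

By \eqref{eq:Q}, $\langle\Delta r_{(u,t)},\chi(\cdot-y)\rangle=\Rad\chi(u,t-u^\top y)$. Taking $y=tu$ for the lower bound, we get
\[
c(1+t)^{-N}\le\|r_{(u,t)}\|_N\le C .
\]
Let $\tilde s$ be an independent copy of $s=s_\Psi$, and merge the two Poisson processes of large weights. Then
\[
s-\tilde s=s^{(0)}-\tilde s^{(0)}+\sum_k\epsilon_kv_kr_{z_k},
\]
where $\epsilon_k=\pm1$ records the copy to which the point belongs. Given the merged process, $s^{(0)}$, and $\tilde s^{(0)}$, the signs are independent and uniform.

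The expected number of points with $|v_k|>(1+t_k)^{N+1}$ is a positive multiple of $\int_{|v|>1}(|v|^{1/(N+1)}-1)\,\nu(\mathrm dv)=\infty$. Almost surely there are infinitely many such points, and $t_k\to\infty$ along them. The finite numbers $n_k=\|v_kr_{z_k}\|_N$ are therefore unbounded.

Given $M$ and $m$, use the merged process to choose $k_1,\dots,k_m$ with $n_{k_j}>M+\sum_{i<j}n_{k_i}$ for every $j$. Condition on everything except these $m$ signs. Two different sign patterns give functions whose difference has seminorm greater than $2M$, as one sees from the last index at which they differ. At most one pattern can thus give $\|s-\tilde s\|_N\le M$, and this event has probability at most $2^{-m}$. Letting $m\to\infty$ and then $M\to\infty$ yields
\[
\PP(\|s\|_N<\infty)^2\le\PP(\|s-\tilde s\|_N<\infty)=0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}

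We begin with a deterministic lemma, whose second assertion is needed in Appendix~\ref{app:upper}. Let $Z'=\Sph\times(0,2)$.

\begin{lemma}\label{lem:neighbors}
Let $H=H^\sigma(B_1)$ with $0\le\sigma<3/2$. Then $\sup_{z\in Z}\|r_z\|_H\le C$. Moreover, for $z=(u,t)$ with $0<t<1$ and for $0<h\le1$, there are disjoint sets $U_0,\dots,U_d\subset Z'$ with $\mu(U_j)\ge ch^d$ and the following property. For any points $z_j\in U_j$, there are coefficients $|c_j|\le C$ such that
\[
\Big\|r_z-\sum_{j=0}^dc_jr_{z_j}\Big\|_H\le Ch^{3/2-\sigma}.
\]
The constants depend only on $d$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $F$ be a combination of at most $d+2$ neurons with bounded coefficients. Suppose that, on $B_1$, it satisfies $|F|\le Ch$ and vanishes outside a slab of width $Ch$. We claim that $\|F\|_H\le Ch^{3/2-\sigma}$. This is immediate for $\sigma=0$ and $\sigma=1$, and follows by interpolation in between. The gradient of $F$ is a bounded combination of indicators of half-spaces and vanishes outside the slab, so
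\[
\int_{B_1\cap(B_1-y)}|\nabla F(x+y)-\nabla F(x)|^2\dd x\le C\min\{h,|y|\}.
\]
For $1<\sigma<3/2$, integration against $|y|^{-d-2(\sigma-1)}\dd y$ bounds the squared Slobodeckij seminorm of $\nabla F$ by $Ch^{3-2\sigma}$. This proves the claim. The case $h=1$ gives the first assertion.

For the second, choose orthonormal coordinates $x=(x',x_d)$ in which $u=(0,1)$. For $p=(y,w)\in(0,1)^{d-1}\times(0,1)$, set
\[
z(p)=n(p)^{-1}\big((hy,1),\,t+hw\big)\in Z',\qquad n(p)=(1+h^2|y|^2)^{1/2}.
\]
This map is injective and has Jacobian comparable to $h^d$. Fix disjoint closed balls $V_0,\dots,V_d\subset(0,1)^d$ such that all choices $p_j\in V_j$ are affinely independent, and let $U_j=z(V_j)$. By compactness, the solution of $\sum b_j=1$, $\sum b_jp_j=0$ is uniformly bounded. With $c_j=b_jn(p_j)$, the error is
\[
F(x)=\ReLU(x_d-t)-\sum_jb_j\ReLU\big(x_d-t+h(y_j^\top x'-w_j)\big).
\]
If $x\in B_1$ and $|x_d-t|>Ch$, all the arguments have the same sign, so $F(x)=0$. Elsewhere in $B_1$ we have $|F|\le Ch$, and the claim applies.
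\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
1. By Lemma~\ref{lem:neighbors} and dilation, $r_z$ is bounded in $H^\sigma(B_R)$, and it is zero there for $t\ge R$. The It\^o isometry defines $\int r_z\,W_0(\mathrm dz)$ in this Hilbert space. This integral has the same pairings with test functions as $s^{(0)}$, so the two agree almost surely. We obtain
\begin{equation}\label{eq:sob}
\E\|s^{(0)}\|_{H^\sigma(B_R)}^2\le C([\Psi]+[\Psi]^2),\qquad\|s^{(1)}\|_{H^\sigma(B_R)}\le C\sum_{t_k<R}|v_k| .
\end{equation}
The same representation shows that, for $H=H^\sigma(B_1)$,
\begin{equation}\label{eq:cfH}
\E\,\e^{\im\langle\xi,s_\Psi\rangle_H}=\exp\int\Psi(\langle\xi,r_z\rangle_H)\,\mu(\mathrm dz),\qquad\xi\in H .
\end{equation}

2. Both claims follow from \eqref{eq:noise}, by the rotation invariance of $\mu$ and the identity $r_{(u,t)}(Rx)=R\,r_{(u,t/R)}(x)$.

3. The variable $s_\Psi(x_0)/|x_0|$ has L\'evy exponent
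\begin{equation}\label{eq:onepoint}
\Phi(\theta)=\int_0^1\Psi(\theta y)\,m(y)\dd y,\qquad m(y)=2|x_0|\int_{\Sph}\mathbf 1_{u_1>y}\dd u .
\end{equation}
Put $\Xi(\theta)=\int_0^\theta\Psi$. For $\theta>0$, we have $\theta\Phi(\theta)=2|x_0|\int_{u_1>0}\Xi(\theta u_1)\dd u$. If $d=1$, this determines $\Xi$. If $d\ge2$, it can be written as
\[
\theta^{d-1}\Phi(\theta)=c\int_0^{\theta^2}(\theta^2-w)^{(d-3)/2}\,\frac{\Xi(\sqrt w)}{\sqrt w}\dd w .
\]
The right-hand side is a Riemann--Liouville integral of order $(d-1)/2$ of a continuous function. This operator is injective, since applying it twice gives a $(d-1)$-fold primitive. Thus $\Phi$ determines $\Xi$, and hence $\Psi$, on $(0,\infty)$. Finally, $\Psi(-\theta)=\overline{\Psi(\theta)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\begin{proof}[Proof of the equivalence]
Clearly (c) implies (a). Assume (a). By \eqref{eq:onepoint}, the L\'evy measure $\tilde\nu_n$ of $s_n(x_0)/|x_0|$ is the image of $\nu_n(\mathrm dv)\,m(y)\dd y$ under $(v,y)\mapsto vy$. The function $m$ is bounded and positive on $(0,1)$. Therefore
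\[
\int\min\{1,v^2\}\dd\tilde\nu_n\ge c\int\min\{1,v^2\}\dd\nu_n,\qquad\tilde\nu_n(|v|>M/2)\ge c\,\nu_n(|v|>M).
\]
The drifts satisfy $|\tilde b_n-b_n\int_0^1y\,m(y)\dd y|\le C\nu_n(|v|>1)$, and there is no Gaussian part. So condition \eqref{eq:tight} passes from the laws of $s_n(x_0)/|x_0|$ to the exponents $\Psi_n$. Every subsequence then has a further subsequence along which $\Psi_n$ converges locally uniformly to a L\'evy exponent $\Psi$. By \eqref{eq:onepoint}, the limit in (a) is the law of $s_\Psi(x_0)$. Theorem~\ref{thm:prop} shows that $\Psi$ does not depend on the subsequence, which proves (b).

Assume (b). By Proposition~\ref{prop:classical}, the convergence is locally uniform and \eqref{eq:tight} holds. Formula \eqref{eq:noise} gives convergence of the finite-dimensional marginals to those of $s_\Psi$. It remains to prove tightness. By \eqref{eq:kolm}, the parts $s_n^{(0)}$ are tight in the supremum norm on each ball. By \eqref{eq:tight}, the sums $\sum_{t_k<R}|v_k|$ of large weights are bounded in probability. They bound the Lipschitz constants of $s_n^{(1)}$ on $B_R$, so these parts are tight as well. By \eqref{eq:sob}, $s_n$ is bounded in probability in $H^{\sigma'}(B_R)$ for every $\sigma'<3/2$. The embedding into $H^\sigma(B_R)$ is compact for $\sigma<\sigma'$, and (c) follows.

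To obtain a given $\Psi$, take $\lambda_n=n$ and $\widehat\PP_{V_n}=\e^{\Psi/n}$.
\end{proof}

\begin{proof}[Proof of the criterion in $\Sch'$]
Under \eqref{eq:unif}, the bound \eqref{eq:psibound} holds for $\Psi_n$ uniformly in $n$, for some $p\le1$, and it passes to the limit $\Psi$. By \eqref{eq:Q} and dominated convergence, $\widehat\PP_{s_n}$ converges on $\Sch$ to the continuous functional \eqref{eq:cf}. Proposition~\ref{prop:classical} gives convergence in $\Sch'$.

Conversely, assume convergence in $\Sch'$, and realize all $s_n$ on one probability space. The linear maps $\varphi\mapsto\langle s_n,\varphi\rangle$ from $\Sch$ to $L^0$, with the topology of convergence in probability, are continuous and pointwise bounded. By the Banach--Steinhaus theorem for maps from an $F$-space to a topological vector space (Rudin, 1991, Theorem 2.6), they are equicontinuous. So there are $N\ge1$ and $c_0>0$ such that $|\widehat\PP_{s_n}(\varphi)|\ge1/2$ for all $n$ whenever
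\[
\max_{|j|\le N}\sup_x(1+|x|)^N|\partial^j\varphi(x)|\le c_0 .
\]
Take $0\le\chi\in\cD$ with $\chi=1$ on $B_1$. For small $c_1>0$, this condition holds for all the functions $\theta\varphi_T$, where
\[
\varphi_T(x)=c_1(1+|x|^2)^{-N/2}\chi(x/T),\qquad T\ge1,\quad0\le\theta\le1 .
\]
Hence $\iint(1-\cos(\theta v\,\Q\varphi_T))\dd\nu_n\dd\mu\le\log2$. Averaging over $\theta$ gives $\int\nu_n(|v|\,\Q\varphi_T\ge2)\dd\mu\le2\log2$. Integration over the unit ball centered at $(t+2)u$ shows that $\Q\varphi_T(u,t)\ge c(1+t)^{-N}$ for $t\le T-3$. Letting $T\to\infty$, we find
\[
\sup_n\int_0^\infty\nu_n\big(|v|\ge C(1+t)^N\big)\dd t<\infty .
\]
Since $\sup_n\nu_n(|v|>1)<\infty$, this implies \eqref{eq:unif} with $p=1/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}: Upper Bounds}\label{app:upper}

Put $\beta=\alpha/2$. In this appendix only, we replace $\gamma$ by $\min\{\gamma,1\}$ and change $\rho$ accordingly. This does not alter $\delta(\lambda)$, since $\gamma\ge1$ implies $\rho>1$. The error in Lemma~\ref{lem:neighbors} is still at most $Ch^{d\gamma}$, and we now have
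\begin{equation}\label{eq:exponents}
\alpha\gamma<2,\qquad 1/\beta+2\gamma=1+2\rho .
\end{equation}

Let $P$ be the orthogonal projection onto a finite-dimensional subspace $H_0$ of $H$, and put $y_z=Pr_z$. We shall prove that
\begin{equation}\label{eq:goal}
|\E f(Ps_\lambda)-\E f(Ps_\infty)|\le C\delta(\lambda)
\end{equation}
for all $f\in C_c^\infty(H_0)$ with $\mathrm{Lip}(f)\le1$, assuming also $|f|\le1$ if $\alpha\le1$. All constants will be independent of $P$. This suffices: truncation, cutoff, and mollification extend \eqref{eq:goal} to the Lipschitz functions in question, and we then let $P$ increase to the identity. The limits are justified by dominated convergence, because for $\alpha>1$ both processes have integrable $H$-norms by \eqref{eq:sob}.

\subsection{A Path of Conditionally Gaussian Networks}

Let $S$ be as in Proposition~\ref{prop:classical}. Let $\pi_\lambda$ be $\lambda$ times the law of $\lambda^{-1/\beta}S$, and let $\pi_\infty(\mathrm da)=\beta\,\Gamma(1-\beta)^{-1}a^{-1-\beta}\dd a$. Then $\int(\e^{-a\theta^2}-1)\,\pi(\mathrm da)$ equals $\Psi_\lambda(\theta)$ for $\pi=\pi_\lambda$ and $\Psi_\infty(\theta)$ for $\pi=\pi_\infty$. For $0\le\tau\le1$, the measure $\pi^\tau=(1-\tau)\pi_\lambda+\tau\pi_\infty$ has a density $p^\tau$, and
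\begin{equation}\label{eq:pi}
p^\tau(a)\ge c\tau a^{-1-\beta},\qquad\pi^\tau\big([m^{-1/\beta},\infty)\big)\ge cm\quad(1\le m\le\lambda).
\end{equation}
The second bound is uniform in $\tau$, because $\PP(S\ge x)\ge cx^{-\beta}$ for $x\ge1$.

Let $\eta=\{(z_i,a_i)\}$ be a Poisson process on $Z'\times(0,\infty)$ with intensity $\mu\otimes\pi^\tau$. Then $\sum_ia_i<\infty$ almost surely. With independent standard Gaussian marks $g_i$, define
\[
X_\tau=\sum_i\sqrt{2a_i}\,g_i\,y_{z_i}=\sum_ig_i\,Ae_i,\qquad A:\ell^2\to H_0,\quad Ae_i=\sqrt{2a_i}\,y_{z_i}.
\]
The Laplace functional of $\eta$ gives
\begin{equation}\label{eq:path}
\E\,\e^{\im\langle\xi,X_\tau\rangle}=\exp\int_{Z'}\big((1-\tau)\Psi_\lambda+\tau\Psi_\infty\big)(\langle\xi,y_z\rangle)\,\mu(\mathrm dz).
\end{equation}
By \eqref{eq:cfH}, $X_0$ has the law of $Ps_\lambda$ and $X_1$ has the law of $Ps_\infty$. The next lemma will express the derivative along this path through fourth derivatives of $f$.

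\begin{lemma}\label{lem:G}
There is a function $G_\lambda$ such that
\[
\Psi_\lambda(\theta)-\Psi_\infty(\theta)=\theta^4\int_0^\infty G_\lambda(a)\,\e^{-a\theta^2}\dd a\quad(\theta\ne0),\qquad0\le G_\lambda(a)\le Ca^{1-\beta}\min\{1,a^{-\beta}/\lambda\}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\lambda=1$ and set $G_\lambda(a)=\lambda^{1-1/\beta}G_1(\lambda^{1/\beta}a)$. With $S_w=w^{1/\beta}S$, define
\[
G_1(a)=\frac1{\Gamma(2-\alpha)}\int_0^1(1-w)\,\E\big[(a-S_w)^{1-\alpha}\mathbf 1_{S_w<a}\big]\dd w .
\]
Its Laplace transform at $x>0$ is
\[
x^{\alpha-2}\int_0^1(1-w)\,\e^{-wx^\beta}\dd w=x^{-2}\big(\e^{-x^\beta}-1+x^\beta\big).
\]
Taking $x=\theta^2$ gives the identity. The functions $G_1(a)+\E\min\{a,S\}$ and $a^{1-\beta}/\Gamma(2-\beta)$ both have Laplace transform $x^{\beta-2}$. Hence $G_1(a)\le Ca^{1-\beta}$, after a modification on a null set.

The event $S_w\le a/2$ contributes at most $Ca^{1-\alpha}$ to the expectation in the definition of $G_1$. On $(a/2,a)$, the density of $S_w$ is at most $C/a$, uniformly in $w$, by Proposition~\ref{prop:classical}. The remaining event thus contributes at most $Ca^{-1}\int_0^{a/2}x^{1-\alpha}\dd x$. So $G_1(a)\le Ca^{1-2\beta}$ as well.
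\end{proof}

\subsection{Two Estimates on Leverage Scores}

We write $\partial_y$ for the derivative in the direction $y$. The first estimate trades four derivatives of $f$ for one.

\begin{lemma}\label{lem:gauss}
Let $A:\ell^2\to H_0$ be a bounded operator, let $X=\sum_ig_iAe_i$, and let $(\omega_i)$ be bounded and nonnegative. For $\zeta>0$, put
\[
\ell_i(\zeta)=\min\Big\{1,\ 2\inf_{v\in\ell^2}\big(\|v\|^2+\zeta^{-1}\|Ae_i-Av\|^2\big)\Big\}.
\]
If $f\in C_c^\infty(H_0)$ and $\mathrm{Lip}(f)\le1$, then
\[
\Big|\sum_i\omega_i\,\E\,\partial_{Ae_i}^4f(X)\Big|^2\le24\sum_i\omega_i^2\int_0^\infty\ell_i(\zeta)^3\dd\zeta .
\]
\end{lemma}

\begin{proof}
Take a singular value decomposition $Ae_i=\sum_{j=1}^J\kappa_j\psi_j(i)\phi_j$, with $\kappa_j>0$ and orthonormal families $(\psi_j)$ in $\ell^2$ and $(\phi_j)$ in $H_0$. Let $F(w)=f(\sum_j\kappa_jw_j\phi_j)$, and let $N$ be standard Gaussian in $\R^J$. For $\mathbf j=(j_1,\dots,j_4)$, set
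\[
T_{\mathbf j}=\sum_i\omega_i\prod_{l=1}^4\psi_{j_l}(i),\qquad F_{\mathbf j}=\E\,\partial_{j_1}\partial_{j_2}\partial_{j_3}\partial_{j_4}F(N),\qquad\kappa_{\mathbf j}=\min_l\kappa_{j_l}.
\]
The sum to be estimated equals $\sum_{\mathbf j}T_{\mathbf j}F_{\mathbf j}$.

For a smooth compactly supported $U$, Gaussian integration by parts and Bessel's inequality for the Hermite polynomials of degree three give
\[
\sum_{j_2,j_3,j_4}\big(\E\,\partial_{j_2}\partial_{j_3}\partial_{j_4}U(N)\big)^2\le6\,\E\,U(N)^2 .
\]
Apply this to $U=\kappa_{j_1}^{-1}\partial_{j_1}F$, which is the $\phi_{j_1}$-component of $\nabla f$, and sum over $j_1$. We get $\sum_{\mathbf j}F_{\mathbf j}^2/\kappa_{j_1}^2\le6$. By symmetry, $\sum_{\mathbf j}F_{\mathbf j}^2/\kappa_{\mathbf j}^2\le24$. The Cauchy--Schwarz inequality now yields
\[
\Big|\sum_{\mathbf j}T_{\mathbf j}F_{\mathbf j}\Big|^2\le24\sum_{\mathbf j}\kappa_{\mathbf j}^2T_{\mathbf j}^2=24\int_0^\infty\sum_{\mathbf j:\,\kappa_{\mathbf j}^2>\zeta}T_{\mathbf j}^2\dd\zeta .
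\]
Fix $\zeta$, and let $\Pi$ be the orthogonal projection onto the span of the $\psi_j$ with $\kappa_j^2>\zeta$. We have $\Pi_{ik}^2\le\Pi_{ii}\Pi_{kk}$ and $\sum_k\Pi_{ik}^2=\Pi_{ii}$. Using also $2xy\le x^2+y^2$, we obtain
\[
\sum_{\mathbf j:\,\kappa_{\mathbf j}^2>\zeta}T_{\mathbf j}^2=\sum_{i,k}\omega_i\omega_k\Pi_{ik}^4\le\sum_{i,k}(\omega_i\Pi_{ii})(\omega_k\Pi_{kk})\Pi_{ik}^2\le\sum_i\omega_i^2\Pi_{ii}^3 .
\]
Finally, for every $v$,
\[
\Pi_{ii}^{1/2}=\|\Pi e_i\|\le\|v\|+\|\Pi(e_i-v)\|\le\|v\|+\zeta^{-1/2}\|Ae_i-Av\|.
\]
Since also $\Pi_{ii}\le1$, we have $\Pi_{ii}\le\ell_i(\zeta)$.
\end{proof}

For the random operator $A$ built from $\eta$, define
\[
q_\zeta(z;\eta)=\inf_{v\in\ell^2}\big(\|v\|^2+\zeta^{-1}\|y_z-Av\|^2\big).
\]
Restricting the infimum in Lemma~\ref{lem:gauss} to vectors with $v_i=0$, and rescaling, gives
\begin{equation}\label{eq:loo}
\ell_i(\zeta)\le\min\big\{1,\,4a_i\,q_\zeta(z_i;\eta-\delta_{(z_i,a_i)})\big\}.
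\end{equation}

\begin{lemma}\label{lem:lev}
Uniformly in $\tau\in[0,1]$, $z\in Z'$, and $0<a\le1$,
\[
\E\int_0^\infty\min\{1,4a\,q_\zeta(z;\eta)\}^3\dd\zeta\le Ca\min\{\lambda,a^{-\beta}\}^{-2\gamma}.
\]
\end{lemma}

\begin{proof}
We may assume $t<1$, since otherwise $y_z=0$. Let $1\le m\le\lambda$ and $0<h\le1$. By \eqref{eq:pi}, with probability at least $1-(d+1)\e^{-cmh^d}$, each set $U_j$ of Lemma~\ref{lem:neighbors} contains a point $z_i$ with $a_i\ge m^{-1/\beta}$. On this event, put the coefficients $c_j/\sqrt{2a_i}$ at these points. This produces a vector $v$ with $\|v\|^2\le C_0m^{1/\beta}$ and $\|y_z-Av\|\le C_0h^{d\gamma}$. We may take $C_0\ge\sup_z\|r_z\|_H$. The variable
\[
D_m=\inf\{\|y_z-Av\|:\|v\|^2\le C_0m^{1/\beta}\}
\]
then satisfies $D_m\le C_0$ and $\PP(D_m>C_0h^{d\gamma})\le(d+1)\e^{-cmh^d}$ for all $h\in(0,1]$. Integrating this tail gives $\E D_m^6\le Cm^{-6\gamma}$. Consequently,
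\begin{equation}\label{eq:q}
\big(\E\,q_\zeta^3\big)^{1/3}\le C\big(m^{1/\beta}+m^{-2\gamma}/\zeta\big).
\end{equation}
This also holds for $0<m<1$, because $v=0$ gives $q_\zeta\le C/\zeta$.

Set $m_0=\min\{\lambda,a^{-\beta}\}$ and $\zeta_0=am_0^{-2\gamma}$. The range $\zeta\le\zeta_0$ contributes at most $\zeta_0$ to the integral. For $\zeta>\zeta_0$, use \eqref{eq:q} with $m=m_0(\zeta_0/\zeta)^{\beta/(1+\alpha\gamma)}\le\lambda$. Since $am_0^{1/\beta}\le1$, both $am^{1/\beta}$ and $am^{-2\gamma}/\zeta$ are at most $(\zeta_0/\zeta)^{1/(1+\alpha\gamma)}$. Thus
\[
\E(aq_\zeta)^3\le C(\zeta_0/\zeta)^{3/(1+\alpha\gamma)}.
\]
The exponent exceeds $1$ by \eqref{eq:exponents}, so this range contributes at most $C\zeta_0$.
\end{proof}

\subsection{Integration Along the Path}

\begin{proof}[Proof of \eqref{eq:goal}]
Write $f$ as a Fourier integral and differentiate \eqref{eq:path}. With an independent standard Gaussian $g$, Lemma~\ref{lem:G} gives, for $0<\tau<1$,
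\begin{equation}\label{eq:deriv}
-\frac{\mathrm d}{\mathrm d\tau}\E f(X_\tau)=\int_{Z'}\int_0^\infty G_\lambda(a)\,\E\,\partial_{y_z}^4f\big(X_\tau+\sqrt{2a}\,g\,y_z\big)\dd a\,\mu(\mathrm dz).
\end{equation}
The differentiation and the exchange of integrals are valid because $\hat f$ is a Schwartz function, $G_\lambda\ge0$, and $0\le\Psi_\lambda(\theta)-\Psi_\infty(\theta)\le|\theta|^\alpha$. Denote by $I_1$ and $I_2$ the parts of the integral with $a>1$ and $a\le1$.

Three integrations by parts in $g$ bound the modulus of the expectation in \eqref{eq:deriv} by $Ca^{-3/2}\mathrm{Lip}(f)$, and four bound it by $Ca^{-2}\|f\|_\infty$. We use the first bound if $\alpha>1$ and the second otherwise. Since $G_\lambda(a)\le Ca^{1-\alpha}/\lambda$, we get $|I_1|\le C/\lambda$.

For $I_2$, put $\omega(a)=\mathbf 1_{a\le1}G_\lambda(a)/(4a^2p^\tau(a))$. By \eqref{eq:pi} and Lemma~\ref{lem:G}, $\omega\le C/\tau$ and
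\begin{equation}\label{eq:omega}
\omega(a)^2p^\tau(a)\le C\tau^{-1}a^{-1-\beta}\min\{1,a^{-\beta}/\lambda\}^2 .
\end{equation}
As $G_\lambda$ is integrable on $(0,1)$, the Mecke formula for the marked process $(z_i,a_i,g_i)$ applies and gives
\[
I_2=\E\sum_i\omega(a_i)\,\partial_{Ae_i}^4f(X_\tau).
\]
Apply Lemma~\ref{lem:gauss} conditionally on $\eta$, followed by Jensen's inequality, \eqref{eq:loo}, and the Mecke formula for $\eta$. This yields
\[
I_2^2\le24\int_{Z'}\int_0^1\omega(a)^2p^\tau(a)\;\E\int_0^\infty\min\{1,4a\,q_\zeta(z;\eta)\}^3\dd\zeta\dd a\,\mu(\mathrm dz).
\]
Insert \eqref{eq:omega} and Lemma~\ref{lem:lev}, and substitute $m=a^{-\beta}$. By \eqref{eq:exponents} and $\beta<1$,
\begin{align*}
I_2^2&\le\frac C\tau\int_1^\infty\min\{1,m/\lambda\}^2\,m^{-1/\beta}\min\{\lambda,m\}^{-2\gamma}\dd m\\
&\le\frac C\tau\Big(\lambda^{-2}\int_1^\lambda m^{1-2\rho}\dd m+\lambda^{-2\rho}\Big)\le\frac C\tau\,\delta(\lambda)^2 .
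\end{align*}
Since $1/\lambda\le C\delta(\lambda)$, the derivative in \eqref{eq:deriv} has modulus at most $C\tau^{-1/2}\delta(\lambda)$. Integration over $\tau\in(0,1)$ proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}: Lower Bounds}\label{app:lower}

Here $\gamma$ and $\rho$ have their original values. Fix an integer $M$ such that $k=2M-1$ satisfies $k\alpha>d$, and a nonzero radial $\chi\in C_c^\infty(B_{1/2})$ with $\chi\ge0$. For $e\in\Sph$ and $0<h\le1$, let $L=I-(1-h)ee^\top$ be the contraction by $h$ in the direction $e$. Define
\[
\varphi_{h,e,y}=h^{2M-2}\Delta^M\big[\chi(L^{-1}(\cdot-y))\big],\qquad\psi_{h,e,y}=h^{-d/\alpha}\varphi_{h,e,y}.
\]
These functions are supported in $B_1$ when $y\in B_{1/2}$. We write $\operatorname{Av}$ for the uniform average over $(e,y)\in\Sph\times B_{1/2}$, and abbreviate the functions as $\varphi_h$ and $\psi_h$. The scales that we use are
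\[
\mathcal H=\{2^j\lambda^{-1/d}:j=0,1,2,\dots\}\cap(0,1].
\]

\begin{lemma}\label{lem:ridge}\leavevmode
\begin{enumerate}
\item The distribution of $\Q\varphi_h$ under $\mu$ does not depend on $(e,y)$. We have $|\Q\varphi_h|\le C$, and $\int|\Q\varphi_h|^q\dd\mu\asymp h^d$ for $q\in\{\alpha,2\alpha\}$.
\item The function $D(x)=\int\min\{1,x^2|\Q\varphi_h|^2\}\dd\mu$ satisfies $D(\theta x)\le C\theta^{d/k}(D(x)+h^d)$ for $x\ge0$ and $\theta\ge1$.
\item For all $F\in H$, we have $\sum_{h\in\mathcal H}h^{2d\rho}\operatorname{Av}|\langle F,\psi_h\rangle|^2\le C\|F\|_H^2$, where the pairing is that of $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The function $\Theta(t)=\partial_t^{2M-2}\Rad\chi(u,t)$ does not depend on $u$. It is even, nonzero, and compactly supported. By \eqref{eq:Q} and a linear change of variables,
\[
\Q\varphi_h(u,t)=\Big(\frac h{|Lu|}\Big)^k\,\Theta\Big(\frac{t-u^\top y}{|Lu|}\Big).
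\]
This expression is invariant under $(u,t)\mapsto(-u,-t)$, so integrals against $\mu$ may be taken over $\Sph\times\R$ against $\mathrm du\dd t$. A translation in $t$ and a rotation in $u$ then remove the dependence on $(e,y)$. Boundedness follows from $|Lu|\ge h$.

If $d=1$, then $|Lu|=h$, and the integral estimate is immediate. If $d\ge2$, then $|Lu|\asymp h+\vartheta$, where $\vartheta\in[0,\pi/2]$ is the angle between $u$ and the line $\R e$. Since $kq>d$,
\[
\int|\Q\varphi_h|^q\dd\mu\asymp\int_0^{\pi/2}h^{kq}(h+\vartheta)^{1-kq}\vartheta^{d-2}\dd\vartheta\asymp h^d .
\]

2. We have $\int\min\{1,w^2\Theta(t)^2\}\dd t\asymp\min\{1,w^2\}$. Let $x\ge1$. Then $D(x)\asymp h$ if $d=1$. If $d\ge2$, splitting the following integral at $\vartheta=hx^{1/k}$ and using $2k>d$ gives
\[
D(x)\asymp\int_0^{\pi/2}(h+\vartheta)\min\Big\{1,\frac{hx^{1/k}}{h+\vartheta}\Big\}^{2k}\vartheta^{d-2}\dd\vartheta\asymp\min\{1,hx^{1/k}\}^d .
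\]
This proves the claim for $x\ge1$. For $x<1$, use $D(\theta x)\le D(\theta)\le C\theta^{d/k}h^d$.

3. Extend $F$ to $\R^d$ with the same $H^\sigma$ norm. We have $|\hat\psi_h(\xi)|=h^{-d/\alpha-1}(h|\xi|)^{2M}|\hat\chi(L\xi)|$ and $|L\xi|\ge\max\{h|\xi|,|\xi-(e^\top\xi)e|\}$. Therefore, for every $N$,
\[
\int_{\Sph}|\hat\chi(L\xi)|^2\dd e\le\frac{C_N}{(1+h|\xi|)^N}\int_{\Sph}\frac{\mathrm de}{(1+|\xi-(e^\top\xi)e|)^d}\le\frac{C_N|\xi|^{1-d}}{(1+h|\xi|)^N}.
\]
Enlarge the domain of $y$ to $\R^d$ and apply Plancherel's theorem in $y$. Since $2d\rho=2d/\alpha-d+3-2\sigma$, we obtain
\[
h^{2d\rho}\operatorname{Av}|\langle F,\psi_h\rangle|^2\le C_N\int|\hat F(\xi)|^2|\xi|^{2\sigma}\,\frac{(h|\xi|)^{4M+1-d-2\sigma}}{(1+h|\xi|)^N}\dd\xi .
\]
The exponent in the numerator is positive, because $4M=2k+2>d+2$ and $2\sigma<3$. For large $N$, the sum of the fractions over $h\in\mathcal H$ is thus bounded uniformly in $\xi$ and $\lambda$.
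\end{proof}

\begin{proof}[Proof of the lower bounds in statements 1 and 2]
Let $h\in\mathcal H$ and $J_h=h^{-d}\le\lambda$. Lemma~\ref{lem:ridge} gives
\[
K_h:=\int|\Q\psi_h|^\alpha\dd\mu\asymp1,\qquad\int|\Q\psi_h|^{2\alpha}\dd\mu\asymp J_h,\qquad|\Q\psi_h|^\alpha\le C\lambda .
\]
By \eqref{eq:stable}, $\Psi_\lambda(\theta)-\Psi_\infty(\theta)\ge c|\theta|^{2\alpha}/\lambda$ whenever $|\theta|^\alpha\le C\lambda$. Hence
\begin{equation}\label{eq:gap}
\E\cos\langle s_\lambda,\psi_h\rangle-\E\cos\langle s_\infty,\psi_h\rangle=\e^{-K_h}\Big(\exp\Big(\int(\Psi_\lambda-\Psi_\infty)(\Q\psi_h)\dd\mu\Big)-1\Big)\ge\frac{cJ_h}\lambda .
\end{equation}
Define
\[
\Lambda^2=\sum_{h\in\mathcal H}J_h^{2-2\rho},\qquad f(F)=\frac1\Lambda\sum_{h\in\mathcal H}J_h^{1-2\rho}\operatorname{Av}\cos\langle F,\psi_h\rangle .
\]
By the Cauchy--Schwarz inequality, $|f|\le(\sum_hJ_h^{-2\rho})^{1/2}\le C$. By the same inequality and Lemma~\ref{lem:ridge},
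\[
|f(F)-f(F')|\le\Big(\sum_{h\in\mathcal H}J_h^{-2\rho}\operatorname{Av}|\langle F-F',\psi_h\rangle|^2\Big)^{1/2}\le C\|F-F'\|_H .
\]
On the other hand, \eqref{eq:gap} gives $\E f(s_\lambda)-\E f(s_\infty)\ge c\Lambda/\lambda$. The numbers $J_h$ form a geometric progression with largest term $\lambda$ and smallest term in $[1,2^d)$, so $\Lambda/\lambda\asymp\delta(\lambda)$. It follows that $\mathcal W_1\ge\dBL\ge c\,\delta(\lambda)$.
\end{proof}

\begin{proof}[Proof of statement 3]
Let $s\sim\RP(\lambda;\PP_V)$ and $h=\lambda^{-1/d}$, and let $\theta_0\ge1$ be a constant to be chosen. The constants $c,C$ below do not depend on $\theta_0$ or $\PP_V$. For $0\le\theta\le\theta_0$, the function $F\mapsto\lambda^{-\rho}\operatorname{Av}\e^{\im\theta\langle F,\psi_h\rangle}$ is bounded by $1$ and is $C\theta_0$-Lipschitz, by Lemma~\ref{lem:ridge}. The characteristic functionals at $\theta\psi_h$ do not depend on $(e,y)$. Taking real and imaginary parts, we find
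\begin{equation}\label{eq:close}
\big|\widehat\PP_s(\theta\psi_h)-\e^{-K_h\theta^\alpha}\big|\le C\theta_0\lambda^\rho\,\dBL(s,s_\infty),\qquad0\le\theta\le\theta_0 .
\end{equation}
Since $1-\frac{\sin x}x\asymp\min\{1,x^2\}$, formula \eqref{eq:cf} gives
\[
\mathcal N(\theta):=-\frac1\theta\int_0^\theta\log|\widehat\PP_s(\theta'\psi_h)|\dd\theta'\asymp\lambda\,\E\,D\big(\theta h^{-d/\alpha}|V|\big).
\]
By Lemma~\ref{lem:ridge} and $\lambda h^d=1$,
\begin{equation}\label{eq:doubling}
\mathcal N(\theta_0)\le C\theta_0^{d/k}(\mathcal N(1)+1).
\end{equation}

Suppose that the right-hand side of \eqref{eq:close} is at most $\frac12\e^{-K_h\theta_0^\alpha}$. Then $-\log|\widehat\PP_s(\theta\psi_h)|$ differs from $K_h\theta^\alpha$ by at most $\log2$ on $[0,\theta_0]$. This implies $\mathcal N(1)\le C$ and $\mathcal N(\theta_0)\ge c\theta_0^\alpha-1$. Since $d/k<\alpha$, it contradicts \eqref{eq:doubling} once $\theta_0$ is large enough, depending only on $d$ and $\alpha$. For this $\theta_0$, the right-hand side of \eqref{eq:close} therefore exceeds $\frac12\e^{-K_h\theta_0^\alpha}$. As $K_h\le C$, the quantity $\lambda^\rho\dBL(s,s_\infty)$ is bounded below by a positive constant that depends only on $d,\alpha,\sigma$.
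\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18, 2017.
\item K. Balasubramanian, L. Goldstein, N. Ross, and A. Salim. Gaussian random field approximation via Stein's method with applications to wide random neural networks. \emph{Applied and Computational Harmonic Analysis}, 72, 2024.
\item H. Bierm\'e, O. Durieu, and Y. Wang. Generalized random fields and L\'evy's continuity theorem on the space of tempered distributions. \emph{Communications on Stochastic Analysis}, 12(4), 2018.
\item T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probability Theory and Related Fields}, 178, 2020.
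\item V. Cammarota, D. Marinucci, M. Salvi, and S. Vigogna. A quantitative functional central limit theorem for shallow neural networks. arXiv:2306.16932, 2023.
\item E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Applied and Computational Harmonic Analysis}, 6, 1999.
\item L. Coutin, L. Decreusefond, and L. Huang. Rate of convergence in the functional central limit theorem for stable processes. arXiv:2401.16834, 2024.
\item R. C. Dalang and T. Humeau. L\'evy processes and L\'evy white noise as tempered distributions. \emph{Annals of Probability}, 45, 2017.
\item R. Der and D. Lee. Beyond Gaussian processes: On the distributions of infinite networks. \emph{Advances in Neural Information Processing Systems}, 18, 2005.
\item A. Durand and S. Jaffard. Multifractal analysis of L\'evy fields. \emph{Probability Theory and Related Fields}, 153, 2012.
\item R. Eldan, D. Mikulincer, and T. Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. \emph{Conference on Learning Theory}, 2021.
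\item J. Fageot. On tempered discrete and L\'evy white noises. arXiv:2201.00797, 2022.
\item J. Fageot, A. Amini, and M. Unser. On the continuity of characteristic functionals and sparse stochastic modeling. \emph{Journal of Fourier Analysis and Applications}, 20, 2014.
\item J. Fageot, V. Uhlmann, and M. Unser. Gaussian and sparse processes are limits of generalized Poisson processes. \emph{Applied and Computational Harmonic Analysis}, 48, 2020.
\item S. Favaro, S. Fortini, and S. Peluchetti. Deep stable neural networks: Large-width asymptotics and convergence rates. \emph{Bernoulli}, 29, 2023.
\item S. Favaro, S. Fortini, and S. Peluchetti. Large-width asymptotics and training dynamics of $\alpha$-stable ReLU neural networks. \emph{Transactions on Machine Learning Research}, 2024.
\item S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, and G. Peccati. Quantitative CLTs in deep neural networks. \emph{Probability Theory and Related Fields}, 2025.
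\item C. Houdr\'e, V. P\'erez-Abreu, and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{Journal of Fourier Analysis and Applications}, 4, 1998.
\item P. Jung, H. Lee, J. Lee, and H. Yang. $\alpha$-Stable convergence of heavy-/light-tailed infinitely wide neural networks. \emph{Advances in Applied Probability}, 55, 2023.
\item A. Klukowski. Rate of convergence of polynomial networks to Gaussian processes. \emph{Conference on Learning Theory}, 2022.
\item G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\item H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang, and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{Journal of Machine Learning Research}, 24, 2023.
\item T. Mori. Representation of linearly additive random fields. \emph{Probability Theory and Related Fields}, 92, 1992.
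\item R. M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\item G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. \emph{International Conference on Learning Representations}, 2020.
\item R. Parhi, P. Bohra, A. El Biari, M. Pourya, and M. Unser. Random ReLU neural networks as non-Gaussian processes. \emph{Journal of Machine Learning Research}, 26(19):1--31, 2025. arXiv:2405.10229.
\item B. S. Rajput and J. Rosi\'nski. Spectral representations of infinitely divisible processes. \emph{Probability Theory and Related Fields}, 82, 1989.
\item W. Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.
\item K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\item J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24, 2024.
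\item T. Soto. Wide stable neural networks: Sample regularity, functional convergence and Bayesian inverse problems. arXiv:2407.03909, 2024.
\item L. Wiederhold, N. Ayday, and D. Ghoshdastidar. Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166, 2026.
\item V. M. Zolotarev. \emph{One-Dimensional Stable Distributions}. American Mathematical Society, 1986.
\end{list}

\end{document}
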